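# A Short Proof of the Minimax Value Interval for Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the minimax value interval of Jiang and Huang [1]. It contains the return of a policy when either of two function classes is well specified, and its length is bounded by the error of the other class. The original proof raises two questions.

(1) It treats weight learning and value learning separately. Is one argument enough?

(2) It joins the two by quoting the minimax theorem. Where is that theorem needed?

We show that each of the four endpoints differs from the true return by the value of an inner-product game, up to sign. Validity and interval reversal then follow by substituting zero into one inequality. Double robustness, including the bound on the length, needs no minimax theorem. Only the exact coincidence of endpoints for convex classes needs it, and we prove that step in one paragraph. The same approach reduces the longest proof in [1], the correspondence with Rmax and Rmin, to one displayed equation.

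## 1 Introduction

Off-policy evaluation (OPE) asks for the return of one policy given data from another. Minimax methods [2, 3] use two function classes, one for value functions and one for importance weights, and misspecification can bias their estimates.

Jiang and Huang [1] account for this bias with two intervals, one trusting each class. Their main result says that each interval is valid when its trusted class is well specified, bounds its length by the error of the other class, and shows that for convex classes the intervals have the same endpoints in opposite order. This result is spread over their Theorems 2, 3 and 5–8. Its individual steps are short, but there are two sources of overhead:

- Two evaluation lemmas feed five separate arguments: two for validity, two for length, and one for non-convex classes.
- The passage to a single doubly robust interval goes through the minimax theorem [4, 5], which is used without proof.

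We prove all six theorems, under the same assumptions and with the same constants, as Theorem 4. We represent a weight by its occupancy error and a value function by its Bellman residual. The objective minus the true return is then an inner product (Lemma 1), so the two classes play identical roles. A class is well specified when its set of errors contains the origin, and one inequality (Lemma 2) gives the consequences. Section 5 applies the same argument to policy optimization.

**On the Comparison** If the minimax theorem may be quoted, as in [1], our proof consists of two very short lemmas and the few lines of Appendix A. Lemma 3 removes that citation as well. As in the original theorems, all expectations are exact.

## 2 Preliminaries

**Markov Decision Processes** Fix an MDP with finite state and action spaces $\mathcal S,\mathcal A$, discount $\gamma\in[0,1)$, initial state $s_0$, and mean rewards $\bar r(s,a)\in[0,R_{\max}]$. We treat functions on $\mathcal S\times\mathcal A$ as vectors with the standard inner product. For a possibly stochastic policy $\pi$, write $q(s,\pi)=\sum_a\pi(a|s)q(s,a)$.

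Let $P^\pi$ be the transition matrix on state-action pairs, $e$ the law of $(s_0,a_0)$, and $B=I-\gamma P^\pi$. The value function $Q^\pi$, the unnormalized discounted occupancy $d^\pi$, and the return $J=J(\pi)$ are determined by
$$
BQ^\pi=\bar r,\qquad B^\top d^\pi=e,\qquad J=\langle d^\pi,\bar r\rangle. \tag{1}
$$

**Data and Marginalized Importance Weights** Transitions $(s,a,r,s')$ are observed with $(s,a)\sim\mu$. We write $w\mu$ for the pointwise product and $\mathbb E_w[f]=\mathbb E_\mu[w(s,a)f]$. The true weight $w_{\pi/\mu}$ satisfies $w_{\pi/\mu}\,\mu=d^\pi$. We assume that it exists only in the claims that mention it.

**Function Approximation** The classes $\mathcal W,\mathcal Q\subset\mathbb R^{\mathcal S\times\mathcal A}$ are nonempty and compact, and $\mathcal C(\cdot)$ is the convex hull. Extrema over $w$ and $q$ range over these classes. The objective of [1] is
$$
L(w,q)=q(s_0,\pi)+\mathbb E_w[r+\gamma q(s',\pi)-q(s,a)]
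=\langle e,q\rangle+\langle w\mu,\bar r-Bq\rangle,
$$
and the four endpoints are
$$
\begin{aligned}
\mathrm{UB_w}&=\min_w\max_q L(w,q), &\qquad \mathrm{LB_w}&=\max_w\min_q L(w,q),\\
\mathrm{UB_q}&=\min_q\max_w L(w,q), &\qquad \mathrm{LB_q}&=\max_q\min_w L(w,q).
\end{aligned}
$$
The weight-learning loss $L_{\rm w}=L-\mathbb E_w[r]$ is linear in $q$. The value-learning loss $L_{\rm q}=L-q(s_0,\pi)$ is linear in $w$.

## 3 Related Work

**Minimax OPE** Weight learning originates with Liu et al. [2], and the losses $L_{\rm w}$ and $L_{\rm q}$ are those of Uehara et al. [3]. The intervals and their guarantees are due to Jiang and Huang [1]. Feng et al. [6] derive closely related bounds by Lagrange duality, and Zhou et al. [7] extend the evaluation-lemma derivation to regularized intervals. Both papers mainly address sampling error.

**Double Robustness** Lemma 1 is the product formula for the bias of the doubly robust estimator. Tang et al. [8, Theorem 3.1] prove it for state functions; see also Kallus and Uehara [9]. In [8] it describes one fitted pair of functions. Our contribution is to use it as a change of coordinates on both classes and to read the theory of [1] off the result. We state it with $d^\pi$ in place of a density ratio, so it needs no coverage assumption.

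**Minimax Theorem** Lemma 3 is the bilinear minimax theorem [4], and we claim no novelty for it or its method. The sum of squared positive parts in its proof goes back to Brown and von Neumann [10]; see also Nikaidô [11]. Dax [12] similarly obtains Farkas' lemma from the optimality conditions of a least-squares problem.

## 4 The Minimax Value Intervals

We first rewrite the four endpoints in a common form (Sec. 4.1), then study that form (Sec. 4.2), and finally state the main theorem (Sec. 4.3). The lemmas are proved in place, and the remaining proofs are in Appendix A.

### 4.1 Value Intervals for Arbitrary $\mathcal Q$ and $\mathcal W$

Define the occupancy error and the Bellman residual by
$$
x_w=w\mu-d^\pi,\qquad y_q=\bar r-Bq .
$$
Both maps are affine, and they vanish at $w_{\pi/\mu}$ and $Q^\pi$ respectively.

**Lemma 1 (Product Formula).** *For all functions $w$ and $q$, $\;L(w,q)=J+\langle x_w,y_q\rangle$.*

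*Proof.* By (1), $\langle e,q\rangle=\langle d^\pi,Bq\rangle=J-\langle d^\pi,y_q\rangle$. Add $\langle w\mu,y_q\rangle$ to both sides. ∎

**Derivation of the Intervals** For nonempty compact sets $X,Y$ in a Euclidean space, put
$$
V(X,Y)=\min_{x\in X}\max_{y\in Y}\langle x,y\rangle .
$$
With $X=\{x_w:w\in\mathcal W\}$ and $Y=\{y_q:q\in\mathcal Q\}$, Lemma 1 gives
$$
\begin{aligned}
\mathrm{UB_w}-J&=V(X,Y), &\qquad J-\mathrm{LB_w}&=V(X,-Y),\\
\mathrm{UB_q}-J&=V(Y,X), &\qquad J-\mathrm{LB_q}&=V(Y,-X).
\end{aligned} \tag{2}
$$
A fact about $V$ therefore applies to all four endpoints.

### 4.2 Properties of the Game

In this subsection $X$ and $Y$ are arbitrary nonempty compact sets.

**Lemma 2 (Test Points).** *For every $u\in X$ and $z\in\mathcal C(Y)$,*
$$
\min_{x\in X}\langle x,z\rangle\;\le\;V(X,Y)\;\le\;\max_{y\in Y}\langle u,y\rangle. \tag{3}
$$

*Proof.* For the left side, minimize $\langle x,z\rangle\le\max_y\langle x,y\rangle$ over $x$. For the right side, take $x=u$. ∎

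**Lemma 3 (Convex Case).** *If $X$ and $Y$ are convex, some $z\in Y$ gives equality on the left of (3).*

*Proof.* Let $v=V(X,Y)$. We need $z\in Y$ with $\langle x,z\rangle\ge v$ for all $x\in X$. These are closed conditions on the compact set $Y$, so it suffices to satisfy them for any finitely many points $x_1,\dots,x_n\in X$. Write $t_+=\max(t,0)$, and let $z$ minimize the differentiable function
$$
F(y)=\sum_i\,(v-\langle x_i,y\rangle)_+^2
$$
over $Y$. Put $p_i=(v-\langle x_i,z\rangle)_+$ and $p=\sum_i p_i$. If $p=0$, we are done. Otherwise $u=\sum_i p_ix_i/p$ lies in $X$, and $\nabla F(z)=-2pu$. Since $Y$ is convex, first-order optimality gives $\langle u,z\rangle=\max_{y\in Y}\langle u,y\rangle\ge v$. But $u$ is an average of points $x_i$ with $\langle x_i,z\rangle<v$, a contradiction. ∎

### 4.3 Unification

Let
$$
\varepsilon_{\mathcal W}=\min_w\max_q|L_{\rm w}(w,q)|,\qquad
\varepsilon_{\mathcal Q}=\min_q\max_w|L_{\rm q}(w,q)| .
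$$

**Theorem 4 (Jiang and Huang).**

**(a) Validity.** *We have*
$$
\begin{aligned}
\mathrm{UB_w}-J&=\min_w\max_q L_{\rm w}(w,q-Q^\pi), &\quad J-\mathrm{LB_w}&=\min_w\max_q L_{\rm w}(w,Q^\pi-q),\\
\mathrm{UB_q}-J&=\min_q\max_w L_{\rm q}(w-w_{\pi/\mu},q), &\quad J-\mathrm{LB_q}&=\min_q\max_w L_{\rm q}(w_{\pi/\mu}-w,q).
\end{aligned}
$$
*If $Q^\pi\in\mathcal C(\mathcal Q)$, then $\mathrm{LB_w}\le J\le\mathrm{UB_w}$. If $w_{\pi/\mu}\in\mathcal C(\mathcal W)$, then $\mathrm{LB_q}\le J\le\mathrm{UB_q}$.*

**(b) Tightness.** *We have $\mathrm{UB_w}-\mathrm{LB_w}\le2\varepsilon_{\mathcal W}$ and $\mathrm{UB_q}-\mathrm{LB_q}\le2\varepsilon_{\mathcal Q}$.*

**(c) Reversal.** *If $w_{\pi/\mu}\in\mathcal W$, then $\mathrm{UB_w}\le J\le\mathrm{LB_w}$. If $Q^\pi\in\mathcal Q$, then $\mathrm{UB_q}\le J\le\mathrm{LB_q}$.*

**(d) Unification.** *We have $\mathrm{LB_q}\le\mathrm{UB_w}$ and $\mathrm{LB_w}\le\mathrm{UB_q}$. Both are equalities when $\mathcal W$ and $\mathcal Q$ are convex.*

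Part (a) gives Theorems 2 and 5 of [1], where the four identities are stated as inequalities. (The corollary in their Theorem 5 is printed with subscript w, where q is meant.) Parts (b) and (c) give Theorems 3 and 6 with their corollaries. Part (d) gives Theorem 7, and (c) and (d) together give Theorem 8.

Now let $\mathcal I$ be the closed interval with endpoints $\mathrm{LB_w}$ and $\mathrm{UB_w}$, in whichever order they occur.

**Corollary 5 (Double Robustness).** *If $Q^\pi\in\mathcal C(\mathcal Q)$, then $J\in\mathcal I$ and $|\mathcal I|\le2\varepsilon_{\mathcal W}$. If $w_{\pi/\mu}\in\mathcal W$, then $J\in\mathcal I$ and $|\mathcal I|\le2\varepsilon_{\mathcal Q}$. If both hold, then $\mathcal I=\{J\}$.*

For convex classes this is the single-interval guarantee of [1]. Its proof uses neither convexity nor Lemma 3. The non-convex statement can also be assembled from their Theorems 2, 3, 6 and 8.

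**Remark 1 (Lemma 3 cannot be bypassed in (d)).** If $\mu$ has full support, then $w\mapsto x_w$ and $q\mapsto y_q$ are affine bijections, so $X$ and $Y$ can be any nonempty compact convex sets. Take $X$ to be the probability simplex and $Y$ the convex hull of the columns of a matrix. Then $\mathrm{UB_w}=\mathrm{LB_q}$ is von Neumann's theorem for that matrix. Every proof of the equalities in (d) therefore proves that theorem too.

## 5 On Policy Optimization with Insufficient Data Coverage

Jiang and Huang also study two rules for selecting a policy from a class $\Pi$: MLB-PO maximizes $\mathrm{LB}_{\rm w}^\pi$, and MUB-PO maximizes $\mathrm{UB}_{\rm w}^\pi$. Superscripts now indicate the policy, and we assume that the maxima are attained. Because Lemma 1 holds even when $w_{\pi/\mu}$ does not exist, it applies directly to both rules. The proofs are in Appendix B.

### 5.1 Case Study: Rmax and Rmin

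**Setup** Let $\mu$ be uniform on $\tilde{\mathcal S}\times\mathcal A$, where $s_0\in\tilde{\mathcal S}\subseteq\mathcal S$. Let $M_c$ be the MDP that agrees with the true one on $\tilde{\mathcal S}$ and makes every other state absorbing with reward $c$. Write $J_c(\pi)$ for its return. The Rmax rule [13] maximizes $J_{R_{\max}}$, and the Rmin rule maximizes $J_0$.

**Proposition 6 ([1, Proposition 9]).** *Let*
$$
\mathcal W=\Big[0,\tfrac{|\tilde{\mathcal S}\times\mathcal A|}{1-\gamma}\Big]^{\mathcal S\times\mathcal A},\qquad
\mathcal Q=\Big[0,\tfrac{R_{\max}}{1-\gamma}\Big]^{\mathcal S\times\mathcal A}.
$$
*Then $\mathrm{LB}_{\rm w}^\pi=J_0(\pi)$ and $\mathrm{UB}_{\rm w}^\pi=J_{R_{\max}}(\pi)$ for every $\pi$. Thus MLB-PO is Rmin and MUB-PO is Rmax.*

The original proof identifies an extremal $q$ and cancels occupancy flows, once for each rule. With Lemma 1, a single calculation covers both rules and every $q$.

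### 5.2 Guarantees under Function Approximation

**Proposition 7 ([1, Propositions 10, 11 and 14]).**

*(i) Suppose $Q^\pi\in\mathcal C(\mathcal Q)$ for all $\pi\in\Pi$, and let MLB-PO select $\hat\pi$. For every $\pi\in\Pi$, we have $J(\hat\pi)\ge\mathrm{LB}_{\rm w}^\pi$. If also $w_{\pi/\mu}\in\mathcal W$, then $J(\hat\pi)\ge J(\pi)$.*

*(ii) Let MUB-PO select $\hat\pi$. For every $\pi\in\Pi$ with $Q^\pi\in\mathcal C(\mathcal Q)$ and every $w\in\mathcal W$,*
$$
J(\pi)-J(\hat\pi)\le\max_q\,\langle w\mu-d^{\hat\pi},\ \bar r+\gamma P^{\hat\pi}q-q\rangle .
$$
*If $\|q\|_\infty\le R_{\max}/(1-\gamma)$ on $\mathcal Q$, the right side is at most $\frac{2R_{\max}}{1-\gamma}\|w\mu-d^{\hat\pi}\|_1$.*

## 6 Conclusions and Open Problems

The minimax value intervals are governed by the inner product between occupancy errors and Bellman residuals. An interval is valid when the origin lies in the convex hull of the inner player's set. It is reversed when the origin lies in the outer player's set. Convexity of the classes is needed only to make the endpoints coincide.

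Two questions lie beyond this argument:

- With sampled data, Lemma 1 acquires an empirical error term. Can sharp finite-sample intervals be derived for both classes in one argument?
- Jiang and Huang ask for a useful interval that stays valid when both classes are misspecified. Equation (2) gives the endpoint errors exactly, but in terms of unknown quantities, so it does not answer their question.

## A Proofs of Section 4

**Proof of Theorem 4.** By (2), claims about $\mathrm{UB_w},\mathrm{LB_w}$ concern the pairs $(X,\pm Y)$, and claims about $\mathrm{UB_q},\mathrm{LB_q}$ concern the pairs $(Y,\pm X)$. We apply (3) to these pairs.

(a) The identities are (2), since linearity and Lemma 1 show that $L_{\rm w}(w,q-Q^\pi)$ and $L_{\rm q}(w-w_{\pi/\mu},q)$ both equal $L(w,q)-J$. For the two implications, take $z=0$ in (3).

(b) As in [1], for each $w$ we have $\mathrm{UB_w}-\mathrm{LB_w}\le\max_qL(w,q)-\min_qL(w,q)$. Subtracting $\mathbb E_w[r]$ from both terms bounds this by $2\max_q|L_{\rm w}(w,q)|$. For the other interval, fix $q$ and subtract $q(s_0,\pi)$.

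(c) Take $u=0$ in (3).

(d) Maximizing the left side of (3) over $z\in Y$ gives $\mathrm{LB_q}-J\le\mathrm{UB_w}-J$. Replacing $Y$ by $-Y$ gives $J-\mathrm{UB_q}\le J-\mathrm{LB_w}$. If the classes are convex, so are $X$ and $\pm Y$, and Lemma 3 gives equality. ∎

**Proof of Corollary 5.** The first claim is (a) and (b). If $w_{\pi/\mu}\in\mathcal W$, then (c) and the inequalities in (d) give
$$
\mathrm{LB_q}\le\mathrm{UB_w}\le J\le\mathrm{LB_w}\le\mathrm{UB_q},
$$
and (b) bounds the length. Under both hypotheses, (a) and (c) force $\mathrm{LB_w}=J=\mathrm{UB_w}$. ∎

## B Proofs of Section 5

**Proof of Proposition 6.** Let $c\in\{0,R_{\max}\}$. The objective $L$ uses only rewards and transitions from $\tilde{\mathcal S}$, so we may compute it in $M_c$. The value function of $\pi$ in $M_c$ lies in $\mathcal Q$, and Theorem 4(a) gives $\mathrm{LB}_{\rm w}^\pi\le J_c(\pi)\le\mathrm{UB}_{\rm w}^\pi$.

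Let $d(s,a)=d(s)\pi(a|s)$ be the occupancy of $\pi$ in $M_c$. Set $w=d/\mu$ on $\tilde{\mathcal S}\times\mathcal A$ and $w=0$ elsewhere. Then $w\in\mathcal W$, since $0\le d\le1/(1-\gamma)$. On $\tilde{\mathcal S}$ we have $x_w=0$. Off $\tilde{\mathcal S}$ we have $x_w=-d$ and $y_q(s,a)=c+\gamma q(s,\pi)-q(s,a)$. Lemma 1 becomes
$$
L(w,q)-J_c(\pi)=\sum_{s\notin\tilde{\mathcal S}}d(s)\big((1-\gamma)q(s,\pi)-c\big).
$$
For every $q\in\mathcal Q$, this is nonnegative when $c=0$ and nonpositive when $c=R_{\max}$. Hence $\mathrm{LB}_{\rm w}^\pi\ge J_0(\pi)$ and $\mathrm{UB}_{\rm w}^\pi\le J_{R_{\max}}(\pi)$. ∎

**Proof of Proposition 7.** (i) Theorem 4(a) and the choice of $\hat\pi$ give $J(\hat\pi)\ge\mathrm{LB}_{\rm w}^{\hat\pi}\ge\mathrm{LB}_{\rm w}^\pi$. If $w_{\pi/\mu}\in\mathcal W$, Theorem 4(c) gives $\mathrm{LB}_{\rm w}^\pi\ge J(\pi)$.

(ii) Similarly, $J(\pi)\le\mathrm{UB}_{\rm w}^\pi\le\mathrm{UB}_{\rm w}^{\hat\pi}$. Apply (2) and the right side of (3) for the policy $\hat\pi$, with $u=w\mu-d^{\hat\pi}$. The last claim follows from Hölder's inequality, because
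$$
\|\bar r+\gamma P^{\hat\pi}q-q\|_\infty\le R_{\max}+\frac{(1+\gamma)R_{\max}}{1-\gamma}=\frac{2R_{\max}}{1-\gamma}. \qquad ∎
$$
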